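\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemI}{Problem $\mathbf{(I)}$}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\EL}{EL}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The inverse problem of Herglotz type for scalar equations of odd order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eliminating the action from a Herglotz problem of order $n$ leaves a scalar
differential equation of order $2n+1$. We ask which equations arise locally in
this way. Every equation of order three does, and no linear equation of higher
order does. From order nine on, we give an explicit test and prove that the
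equation determines its Lagrangian up to a change of the action variable. In
orders five and seven we obtain the same conclusions outside an exceptional class.
\end{abstract}


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, extended to higher
derivatives by Santos, Martins and Torres \cite{SMT}, the action is the solution of
\begin{equation}
\label{eq:action}
\dot z=L\left(t,x,\dot x,\ldots,x^{(n)},z\right),\qquad z(a)=\gamma,
\end{equation}
and one looks for the scalar functions $x$ that give $z(b)$ an extreme value.
By \cite[Theorem~4]{SMT}, such a function satisfies
\begin{equation}
\label{eq:EL}
\sum_{j=0}^n(-1)^j\frac{d^j}{dt^j}
\left(\lambda\frac{\partial L}{\partial x^{(j)}}\right)=0,
\qquad
\lambda(t)=\exp\left(-\int_a^t\frac{\partial L}{\partial z}\right).
\end{equation}
Solutions of \eqref{eq:action}--\eqref{eq:EL} are called extremals.
When $z$ is absent from $L$, \eqref{eq:EL} is a classical scalar Euler--Lagrange
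equation, and so its order is even. The first example of \cite{SMT},
$L=\ddot x^2+z^2$, behaves differently. There \eqref{eq:EL} becomes
\begin{equation}
\label{eq:first}
x^{(4)}=4zx^{(3)}-2z^2\ddot x+2\ddot x^3,
\end{equation}
so the action can be recovered from the trajectory. Once $z$ is eliminated, the
extremals for all values of $\gamma$ are the solutions of one equation of order
five. Herglotz's principle thus reaches scalar equations of odd order, and it is
natural to ask which ones.

The classical inverse problem for scalar equations of even order was studied by
Anderson and Thompson \cite{AT}, Fels \cite{Fels} and Jur\'a\v{s} \cite{Juras}.
From order four on, the Lagrangian is unique up to a constant factor and a total
derivative. Doubrov and Zelenko \cite{DZ} explain this through the self-duality
of the linearized equation, an idea that we adapt below. For Herglotz problems,
the closest work is that of de Le\'on, Gaset and Lainz \cite{LGL}. They treat
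autonomous first-order Lagrangians, introduce equivalence under changes of the
action variable, and characterize Herglotz vector fields by the existence of a
suitable contact form. The direct problem in higher order is developed in
\cite{LGLMR,GTF}. We have not found the following question in the literature.

\begin{problemI}
Given the equation
\begin{equation}
\label{eq:ode}
x^{(2n+1)}=F\left(t,x,\dot x,\ldots,x^{(2n)}\right),
\end{equation}
find all Lagrangians $L$ of order $n$ for which \eqref{eq:ode} results from
eliminating $z$ between $\dot z=L$ and \eqref{eq:EL}. The elimination is made
under two hypotheses:
\begin{description}
\item[$(H1)$] $g:=\partial^2L/\partial(x^{(n)})^2\neq0$, so that \eqref{eq:EL}
takes the form $x^{(2n)}=E(t,x,\ldots,x^{(2n-1)},z)$;
\item[$(H2)$] $\partial E/\partial z\neq0$, so that this can be solved as
$z=Z(t,x,\ldots,x^{(2n)})$.
\end{description}
We then say that $L$ represents \eqref{eq:ode}.
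\end{problemI}

Our answers are the following.
\begin{itemize}
\item Every equation of order three has infinitely many inequivalent
Lagrangians (Corollary~\ref{cor:three}).
\item In order $2n+1\geq9$, an equation has at most one Lagrangian, up to a change
of the action variable (Theorem~\ref{thm:unique}). Existence is decided, on a dense
open set, by differentiating $F$ and solving at most one quadratic equation
(Corollary~\ref{cor:test}).
\item In orders five and seven there is again uniqueness and an explicit test,
unless all linearizations can be brought to the form $(w\eta^{(n)})^{(n+1)}=0$
(Theorem~\ref{thm:low}). For that exceptional class we have a necessary and
sufficient criterion, but we prove neither uniqueness nor an explicit test.
\item No linear equation of order $2n+1\geq5$ has a Lagrangian
(Theorem~\ref{thm:linear}).
\end{itemize}
The classical uniqueness argument does not suffice here, because a linear operator
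of odd order can be symmetrized in several independent ways. The additional tool is
Lemma~\ref{lem:key}, which computes the variation of $\log\lambda$.

Section~\ref{sec:prelim} collects the variational identities that we need.
The theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:ex}
applies them to concrete equations. All functions are $C^\infty$ and all
statements are local. We write $x_j$ for $x^{(j)}$ and abbreviate
$$
u=x_{2n-1},\qquad v=x_{2n}.
$$
A variable used as a subscript denotes a partial derivative, and $F_j$, $L_j$,
$E_j$ are derivatives with respect to $x_j$.


\section{Preliminary results}
\label{sec:prelim}

Let $D=\partial_t+\sum_{j\geq0}x_{j+1}\partial_{x_j}+L\partial_z$. When a second
Lagrangian $\tilde L$ with action $\tilde z$ is present, $D$ also contains
$\tilde L\partial_{\tilde z}$, and the objects attached to $\tilde L$ carry a tilde.

\begin{definition}[cf. \cite{LGL}]
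Two Lagrangians are equivalent if $\tilde L(t,x_0,\ldots,x_n,\zeta)=D\zeta$ for
some function $\zeta(t,x_0,\ldots,x_{n-1},z)$ with $\zeta_z\neq0$.
\end{definition}

Define the momenta by
\begin{equation}
\label{eq:p}
p_n=0,\qquad p_{j-1}=L_j-(D-L_z)p_j,\quad j=n,\ldots,0,
\end{equation}
and put $\mathcal E=p_{-1}$. The left side of \eqref{eq:EL} is $\lambda\mathcal E$,
and $\mathcal E=(-1)^ng(v-E)$. On extremals, $\mathcal E_z$ equals
$$
e:=(-1)^{n+1}gE_z\neq0 .
$$
For a function $q$ that does not contain the action, we write
$\EL(q)=\sum_j(-D)^j\,\partial q/\partial x_j$.

\begin{lemma}[First variation -- cf. \cite{SMT}]
\label{lem:first}
Consider a family of curves $(x,z)$ with $\dot z=L$. Let $\delta$ be the exterior
derivative in the parameters, and let $\beta=\delta z-\sum_{j=0}^{n-1}p_j\delta x_j$.
Then
\begin{equation}
\label{eq:var}
\frac{d}{dt}(\lambda\beta)=\lambda\mathcal E\,\delta x .
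\end{equation}
\end{lemma}

\begin{proof}
We have $(\frac d{dt}-L_z)\delta z=\sum_jL_j\delta x_j$. By \eqref{eq:p}, the same
operator sends $\sum_{j=0}^{n-1}p_j\delta x_j$ to
$\sum_jL_j\delta x_j-\mathcal E\delta x$. Subtract and multiply by $\lambda$.
\end{proof}

\begin{lemma}
\label{lem:key}
Let $(x,z)$ and $(x,\tilde z)$ be extremals of $L$ and $\tilde L$ with the same $x$.
Suppose that, for all nearby curves,
$$
Df=cL_z+\tilde c\tilde L_{\tilde z}+q,
$$
where $c,\tilde c$ are constants, $f$ is a function of $t,z,\tilde z$ and finitely
many $x_j$, and $q_z=q_{\tilde z}=0$. Then $ce+\tilde c\tilde e+\EL(q)=0$ along $x$.
\end{lemma}

\begin{proof}
Let $\eta$ have compact support in $(a,b)$. Use the family $x+\epsilon\eta$, with
$\gamma=z(a)$ as a second parameter. From \eqref{eq:action} and \eqref{eq:var},
$$
\partial_\gamma z(t)=\frac1{\lambda(t)},\qquad
\partial_\epsilon z(b)=\frac1{\lambda(b)}\int_a^b\lambda\mathcal E\eta\,dt .
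$$
Equating the mixed derivatives of $z(b)$ at the extremal, where $\mathcal E=0$, gives
$$
\partial_\epsilon\int_a^bL_z\,dt=\int_a^be\eta\,dt .
$$
At the extremal, moreover, $\partial_\epsilon z$ vanishes at $a$ and at $b$.
The same facts hold for $\tilde L$. Hence
$0=\partial_\epsilon\int_a^bDf\,dt=\int_a^b(ce+\tilde c\tilde e+\EL(q))\eta\,dt$
for every $\eta$.
\end{proof}

As in the classical theory, $E$ is polynomial in the higher derivatives. Give
$x_{n+k}$ the weight $k$ for $k\geq1$, and give functions of
$t,x_0,\ldots,x_n,z,\tilde z$ the weight zero. Since $D$ raises weights by at most
one, $E$ is a polynomial of weight at most $n$, and
$$
\Phi:=DE\big|_{v=E}
$$
is a polynomial of weight at most $n+1$. Note that $L$ represents \eqref{eq:ode}
exactly when
\begin{equation}
\label{eq:Phi}
F(t,x_0,\ldots,x_{2n-1},E)=\Phi .
\end{equation}

\begin{lemma}
\label{lem:weight}
Let $n\geq4$. Then $E$ and $\Phi$ are affine in $u$. Let $(\Delta,\Gamma)$ be either
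$(E_z,\Phi_z)$ or $(E-\tilde E,\Phi-\tilde\Phi)$. If $\Delta_u\neq0$ and
$\Gamma=h\Delta$ on an open set, with $h_u=0$, then $h$ does not depend on $x_{2n-2}$.
\end{lemma}

\begin{proof}
The weight of $u^2$ is $2n-2>n+1$, which proves the first claim. In
$h=\Gamma_u/\Delta_u$, the numerator has weight at most two and the denominator at
most one. This settles the case $n\geq5$.

For $n=4$, put $\chi=g_{x_4}/g$. Modulo multiples of $x_5^2$, the part of $E$ of
weight four is $-\chi(4x_5x_7+3x_6^2)$. The coefficient of $x_6x_7$ in $\Phi$ is
therefore $-10\chi$. So, for some $c$ of weight zero,
$\Delta=3cx_6^2+\cdots$ and $\Gamma_u=10cx_6+\cdots$, where the dots have lower
degree in $x_6$. Now $\Gamma\Delta_u$ has degree at most two in $x_6$.
Comparing the coefficients of $x_6^3$ in $\Gamma\Delta_u=\Gamma_u\Delta$ gives
$30c^2=0$. Hence $h$ does not contain $x_6$.
\end{proof}


\section{Main results}
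\label{sec:main}

Let $U\subset\mathbb R^{2n+2}$ be the domain of $F$. On $U$ we use
$$
X=\partial_t+\sum_{j<2n}x_{j+1}\partial_{x_j}+F\partial_v,\qquad
f'=Xf,\qquad \theta_j=dx_j-x_j'\,dt,\quad 0\leq j\leq 2n.
$$
If $L$ represents \eqref{eq:ode}, then $t,x_0,\ldots,x_{2n-1}$ and $z=Z$ are also
coordinates on $U$. We call $s=E_u/n$ the \emph{slope} of $L$, and regard it as a
function on $U$.


\subsection{Reduction to one unknown function}

For any function $s$ on $U$, define
\begin{equation}
\label{eq:a}
a_{2n}=1,\qquad a_{j-1}=(F_v-ns)a_j-a_j'-F_j\quad(j=2n,\ldots,0),\qquad
\alpha_s=\sum_{j=0}^{2n}a_j\theta_j .
\end{equation}
Thus $a_{2n-1}=-ns$. Since $\mathcal L_X\theta_j=\theta_{j+1}$ for $j<2n$ and
$\mathcal L_X\theta_{2n}=\sum_jF_j\theta_j$, we have
\begin{equation}
\label{eq:Lie}
\mathcal L_X\alpha_s=(F_v-ns)\alpha_s-a_{-1}\theta_0 .
\end{equation}
The same computation gives a converse. If $\alpha$ is a combination of the
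$\theta_j$ in which $\theta_{2n}$ has coefficient one, and $\mathcal L_X\alpha$ is
a multiple of $\alpha$, then $\alpha=\alpha_s$ for some $s$, and $a_{-1}=0$.

The next theorem is a higher-order, time-dependent version of
\cite[Theorems 1 and 15]{LGL}, and its proof follows the same idea.

\begin{theorem}
\label{thm:criterion}
A function $s$ is the slope of a Lagrangian representing \eqref{eq:ode} if, and only if,
\begin{description}
\item[$(A)$] $a_{-1}=0$;
\item[$(B)$] $\alpha_s\wedge d\alpha_s\equiv0$ modulo $dt,dx_0,\ldots,dx_{n-1}$;
\item[$(C)$] $dt\wedge\alpha_s\wedge(d\alpha_s)^n\neq0$.
\end{description}
Two Lagrangians representing \eqref{eq:ode} are equivalent if, and only if, they
have the same slope.
\end{theorem}

\begin{proof}
Let $L$ represent \eqref{eq:ode}, and put
$\beta=dZ-L\,dt-\sum_{j=0}^{n-1}p_j\theta_j$. By \eqref{eq:p} and $\mathcal E=0$,
we have $\mathcal L_X\beta=L_z\beta$. Differentiating $v=E$ gives
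\begin{equation}
\label{eq:alpha}
E_z\beta=\theta_{2n}-\sum_{j<2n}E_j\theta_j-E_z\sum_{j=0}^{n-1}p_j\theta_j .
\end{equation}
So $E_z\beta=\alpha_s$ with $ns=E_u$, and $(A)$ holds. Condition $(B)$ holds because
$\beta\equiv dZ$. Condition $(C)$ says that $t$, $Z$, $x_0,\ldots,x_{n-1}$,
$p_0,\ldots,p_{n-1}$ are independent. This is true because $p_{n-1-k}$ depends only
on $t,z,x_0,\ldots,x_{n+k}$, and its derivative in $x_{n+k}$ is $(-1)^kg$.

Conversely, assume $(A)$--$(C)$. By $(B)$ and the Frobenius theorem, there is a
function $Z$ with $Z_v\neq0$ and $Z_v\alpha_s\equiv dZ$ modulo
$dt,dx_0,\ldots,dx_{n-1}$. As $\alpha_s(X)=0$, we can write
$$
\beta:=Z_v\alpha_s=dZ-Z'dt-\sum_{j=0}^{n-1}\pi_j\theta_j .
$$
By $(A)$, $\mathcal L_X\beta=h\beta$ for some $h$. With $\pi_{-1}=\pi_n=0$, this gives
$$
d(Z')\equiv h\,dZ+\sum_{j=0}^n\left(\pi_j'-h\pi_j+\pi_{j-1}\right)dx_j\pmod{dt}.
$$
The functions $t,x_0,\ldots,x_n,Z$ are independent. Hence
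$Z'=L(t,x_0,\ldots,x_n,Z)$ for a function $L$ with $L_z=h$ and
$L_j=\pi_j'-h\pi_j+\pi_{j-1}$. Comparison with \eqref{eq:p} shows that $\pi_j=p_j$
and $\mathcal E=0$ on $U$. Since $\pi_{n-1}=L_n$, condition $(C)$ forces $g\neq0$.
Therefore $v=E(t,x_0,\ldots,x_{2n-1},Z)$. Applying $\partial_v$ gives $(H2)$, and
applying $X$ gives \eqref{eq:Phi}. By \eqref{eq:alpha}, the slope of $L$ is $s$.

Finally, for a given $s$, the possible choices of $Z$ are exactly the functions
$\zeta(t,x_0,\ldots,x_{n-1},Z)$ with $\zeta_z\neq0$, and the corresponding
Lagrangian is $D\zeta$.
\end{proof}

\begin{corollary}
\label{cor:three}
Near every point, every equation of order three is represented by infinitely many
inequivalent first-order Lagrangians.
\end{corollary}

\begin{proof}
Let the point be $(t_0,x_0^*,x_1^*,x_2^*)$, and let $I_j$ be the first integral that
equals $x_j-x_j^*$ at $t=t_0$. For a constant $c\neq0$, divide the invariant form
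$dI_2+cI_0\,dI_1$ by its coefficient of $\theta_2$. The result is a form $\alpha_s$
satisfying $(A)$ and $(C)$, with $s=-cI_0$ at $t=t_0$. Condition $(B)$ is empty
when $n=1$.
\end{proof}

For $n\geq2$, conditions $(A)$ and $(B)$ are overdetermined. Our task is to find $s$
without integrating them.


\subsection{The linearized equation}

Fix a solution of \eqref{eq:ode}. Write $\partial=d/dt$, and let $*$ denote the
formal adjoint. For a function $\kappa(t)$, put
$$
P=\partial^{2n+1}-\sum_{j=0}^{2n}F_j\partial^j,\qquad
J_\kappa=\kappa(\partial+F_v)-n\kappa' .
$$
We call $\kappa$ a \emph{symmetrizer} if $PJ_\kappa$ is self-adjoint.
The symmetrizers form a vector space.

\begin{lemma}
\label{lem:Jacobi}
Let $L$ represent \eqref{eq:ode}, and put $\kappa=1/(\lambda g)$ and
$Q=\kappa^{-1}\sum_{j=0}^{2n}a_j\partial^j$. Then $Q=Q^*$ and $P=-J_\kappa^*Q$.
In particular, $\kappa$ is a symmetrizer. Moreover,
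\begin{equation}
\label{eq:se}
s=\frac{\kappa'}{\kappa}=L_z-\frac{g'}g,\qquad \frac{e'}e=F_v-(n+1)s .
\end{equation}
On a slice $t=\mathrm{const}$, identify $\ker\alpha_s$ with $\ker Q$ by taking
$2n$-jets. Then the restriction of $d\alpha_s$ to this space is a nonzero multiple
of the Lagrange bracket $\Omega$ of $Q$, that is, of the bilinear differential
expression with $\Omega(\eta_1,\eta_2)'=\eta_1Q\eta_2-\eta_2Q\eta_1$.
\end{lemma}

\begin{proof}
Take the family $x+\epsilon_1\eta_1+\epsilon_2\eta_2$, with arbitrary $\eta_i$.
Choose the initial values of $z$ so that the form $\beta$ of Lemma~\ref{lem:first}
vanishes at $t=a$, $\epsilon=0$. By \eqref{eq:var}, it vanishes at $\epsilon=0$ for
all $t$. There we have $\partial_{\epsilon_i}z=\sum_{j=0}^{n-1}p_j\eta_i^{(j)}$, so
$\partial_{\epsilon_i}(\lambda\mathcal E)=(-1)^nQ\eta_i$ by \eqref{eq:alpha}.
Applying $\delta$ to \eqref{eq:var}, we obtain
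$$
\frac d{dt}\Big[\lambda\sum_{j=0}^{n-1}(\delta x_j\wedge\delta p_j)
(\partial_{\epsilon_1},\partial_{\epsilon_2})\Big]
=(-1)^n(\eta_2Q\eta_1-\eta_1Q\eta_2).
$$
The expression in brackets is a bilinear differential expression in $\eta_1,\eta_2$.
This proves that $Q=Q^*$, and also the last assertion.

The two leading coefficients of the self-adjoint operator $Q$ satisfy
$a_{2n-1}/\kappa=n(1/\kappa)'$, so $s=\kappa'/\kappa$. By \eqref{eq:a} and $(A)$,
$P=(\partial-F_v+ns)\circ\kappa Q=-J_\kappa^*Q$. Finally, \eqref{eq:Lie} and
$\alpha_s=E_z\beta$ give $F_v-ns=L_z+(E_z)'/E_z=s+e'/e$.
\end{proof}

\begin{lemma}
\label{lem:third}
Every symmetrizer satisfies
\begin{equation}
\label{eq:third}
\kappa'''+c_1\kappa''+c_2\kappa'+c_3\kappa=0,
\end{equation}
where the $c_i$ are universal polynomials in $F_v$, $F_v'$, $F_v''$, $F_u$, $F_u'$
and $F_{2n-2}$.
\end{lemma}

\begin{proof}
Give $F_{2n+1-i}$ the degree $i$, and each differentiation the degree one. The
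operator $PJ_\kappa-(PJ_\kappa)^*$ is linear in $\kappa$ and homogeneous of degree
$2n+2$. Its coefficient of $\partial^{2n-1}$ therefore has degree three. The factor
of $\kappa'''$ in this coefficient is found by setting all $F_j=0$. It equals
$\binom{2n+1}3-n\binom{2n+1}2=-\frac13n(n+1)(2n+1)\neq0$.
\end{proof}


\subsection{Equations of order at least nine}

\begin{theorem}[Formula for the slope]
\label{thm:slope}
Let $n\geq4$, and let $L$ represent \eqref{eq:ode}. Then
\begin{equation}
\label{eq:quad}
F_{uu}+2nsF_{uv}+n^2s^2F_{vv}=0 .
\end{equation}
On any open set where $F_{uu}=F_{uv}=F_{vv}=0$, the function
$W=\sum_j(-X)^j\,\partial F_v/\partial x_j$ has no zeros, and
\begin{equation}
\label{eq:flat}
s=\frac1{n+1}\left(F_v-\frac{W'}W\right).
\end{equation}
\end{theorem}

\begin{proof}
Since $E$ and $\Phi$ are affine in $u$, differentiating \eqref{eq:Phi} twice in $u$
gives \eqref{eq:quad}. Assume from now on that $F_{uu}=F_{uv}=F_{vv}=0$, and use the
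coordinates $t,x_0,\ldots,x_{2n-1},z$. We first prove that $s_z=0$. Suppose instead
that $s_z\neq0$ on an open set, which we shrink when necessary.

\emph{Step 1: a linear dependence.} By \eqref{eq:Phi}, $\Phi_z=F_vE_z$. Since
$E_{zu}=ns_z\neq0$, Lemma~\ref{lem:weight} shows that $F_v$ depends only on
$t,x_0,\ldots,x_{2n-3}$. Also, $F_u$ depends only on $t,x_0,\ldots,x_{2n-2}$.
Hence none of the six functions listed in Lemma~\ref{lem:third} contains $v$, and
the $c_i$ are independent of $z$. Put
$$
\sigma_0=1,\qquad \sigma_{k+1}=D\sigma_k+s\sigma_k,\qquad\text{where } s=L_z-Dg/g .
$$
Then $\sigma_k$ is a function of $t,x_0,\ldots,x_{n+k},z$, and it equals
$\kappa^{(k)}/\kappa$ on extremals. Because $n+3\leq2n-1$, equation \eqref{eq:third}
becomes an identity in independent variables:
\begin{equation}
\label{eq:dep}
\sigma_3+c_1\sigma_2+c_2\sigma_1+c_3=0,\qquad \partial_zc_i=0 .
\end{equation}

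\emph{Step 2: $L$ can be taken affine in $z$.} There is $k\in\{2,3\}$ such that the
Wronskian $\omega$ of $\sigma_0,\ldots,\sigma_{k-1}$ with respect to $z$ has no
zeros, and $\sigma_k$ is a combination of these functions with coefficients
independent of $z$. Indeed, take $k=3$ if the Wronskian of
$\sigma_0,\sigma_1,\sigma_2$ is somewhere nonzero, and $k=2$ otherwise.

The column $\sigma=(\sigma_0,\ldots,\sigma_{k-1})^T$ then satisfies
$D\sigma=(M-s)\sigma$ for a matrix $M$ with $M_z=0$. From
$D\partial_z=\partial_zD-L_z\partial_z$ we get, by induction,
$$
D\partial_z^j\sigma=(M-s-jL_z)\partial_z^j\sigma
+\text{scalar multiples of }\sigma,\ldots,\partial_z^{j-1}\sigma .
$$
It follows that $D\log|\omega|=\tr M-ks-\binom k2L_z$. So
$f=\binom{k+1}2^{-1}\log|g^k/\omega|$ satisfies $\partial_z(Df-L_z)=0$, that is,
$$
(D+L_z)f_z=L_{zz}.
$$
If $f_z$ contains no $x_j$ beyond $x_N$, with $N\geq n$, then the coefficient of
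$x_{N+1}$ shows that it does not contain $x_N$ either. Thus $f_z$ depends only on
$t,x_0,\ldots,x_{n-1},z$. Choose a function $f_0$ of these variables with
$\partial_zf_0=f_z$, and a function $\zeta$ of them with $\zeta_z=\exp(-f_0)$.
The derivative of the equivalent Lagrangian $D\zeta$ with respect to $\zeta$ is
$L_z-Df_0$, which is independent of $z$. This change preserves the slope, the
condition $s_z\neq0$ and \eqref{eq:dep}. We may therefore assume $L_{zz}=0$.

\emph{Step 3: the contradiction.} Now $g$ is affine in $z$. If $g_z$ vanished
identically, so would $s_z$. Hence we may write $g=g_z\rho$, where $g_z\neq0$ and
$\rho_z=1$. Then $D\rho=L_z\rho+m$ with $m_z=0$, and
$$
s=-\frac{Dg_z}{g_z}-\frac m\rho,\qquad m\neq0 .
$$
By induction, $\sigma_k$ is a polynomial in $1/\rho$ with coefficients independent
of $z$ and leading term $(-1)^kk!\,m^k\rho^{-k}$. This contradicts \eqref{eq:dep}.

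\emph{Step 4: the formula.} We have shown that $E_{zu}=ns_z=0$, so $e$ does not
contain $u$. The second equation in \eqref{eq:se} can then be written as
$$
D\log\left|g^{n+1}/e\right|=(n+1)L_z-F_v .
$$
Both sides are functions of the independent variables $t,x_0,\ldots,x_{2n-1},z$.
The equation therefore holds for all nearby curves, whether or not they are
extremals. Since $F_v$ is independent of $z$, Lemma~\ref{lem:key} with
$\tilde c=0$ gives $(n+1)e=W$. Substitution in \eqref{eq:se} proves \eqref{eq:flat}.
\end{proof}

Equation \eqref{eq:quad} may have two roots. We show that they cannot both be slopes.

\begin{theorem}[Uniqueness of the Lagrangian]
\label{thm:unique}
If $n\geq4$, then any two Lagrangians representing \eqref{eq:ode} are equivalent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, we must prove $s=\tilde s$. Suppose that
$s\neq\tilde s$ on an open set, which we take as $U$. Put $\Delta=E-\tilde E$ and
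$\Gamma=\Phi-\tilde\Phi$. Then $\Delta_u=n(s-\tilde s)\neq0$. The two actions
identify $U$ with an open part of the hypersurface $\Delta=0$ in the space of the
variables $t,x_0,\ldots,x_{2n-1},z,\tilde z$. In particular,
\begin{equation}
\label{eq:coord}
t,\ x_0,\ \ldots,\ x_{2n-2},\ z,\ \tilde z
\end{equation}
are coordinates on $U$. By \eqref{eq:Phi}, $\Gamma$ vanishes on this hypersurface.
Since $\Gamma$ and $\Delta$ are affine in $u$, we have $\Gamma=h\Delta$ with $h_u=0$.
By Lemma~\ref{lem:weight}, $h$ does not depend on $x_{2n-2}$.

Apply $\partial_z$ and $\partial_z\partial_{\tilde z}$ to $\Gamma=h\Delta$, and use
$\Gamma_{z\tilde z}=\Delta_{z\tilde z}=0$. On $U$ we obtain
$$
h=\Phi_z/E_z=F_v,\qquad h_{\tilde z}E_z=h_z\tilde E_{\tilde z}.
$$
If $h_z$ vanishes identically, then so does $h_{\tilde z}$. In that case
$F_{uv}=F_{vv}=0$, and $F_{uu}=0$ by \eqref{eq:quad}. Formula \eqref{eq:flat} then
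gives $s=\tilde s$, a contradiction.

We may therefore assume $h_z\neq0$. On $U$, the ratio $\tilde e/e$ equals
$$
R:=\frac{\tilde g\,h_{\tilde z}}{g\,h_z},
$$
a function of $t,x_0,\ldots,x_{2n-3},z,\tilde z$ only. By \eqref{eq:se},
$R'/R=(n+1)(s-\tilde s)$, that is,
$$
D\log\left|R\,(g/\tilde g)^{n+1}\right|=(n+1)\big(L_z-\tilde L_{\tilde z}\big).
$$
Both sides are functions of the independent variables \eqref{eq:coord}, so this
equation holds for all nearby curves. Lemma~\ref{lem:key} gives $e=\tilde e$.
Then \eqref{eq:se} gives $s=\tilde s$, again a contradiction.
\end{proof}

Each point of a dense open subset of $U$ has a neighborhood of one of two kinds.
In the first, \eqref{eq:quad} is nontrivial and its real roots are given by at most
two smooth functions, which we call the candidates. In the second,
\eqref{eq:quad} vanishes identically, and the only candidate is \eqref{eq:flat},
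provided that $W\neq0$. Theorems~\ref{thm:criterion}, \ref{thm:slope} and
\ref{thm:unique} now solve problem $(I)$ near these points.

\begin{corollary}[Explicit test]
\label{cor:test}
Let $n\geq4$. Near a point as above, \eqref{eq:ode} has a Lagrangian if, and only
if, a candidate $s$ satisfies $(A)$--$(C)$. At most one candidate does. The
Lagrangians are then the functions $L=Z'$, where $dZ$ is a nonzero multiple of
$\alpha_s$ modulo $dt,dx_0,\ldots,dx_{n-1}$.
\end{corollary}


\subsection{Equations of order five and seven}

For $n=2,3$ the weight argument is not available, and we use all the coefficients of
$PJ_\kappa-(PJ_\kappa)^*$ instead. Reduce them by \eqref{eq:third} to linear forms in
$(\kappa,\kappa',\kappa'')$. Adjoin their first and then their second derivatives,
reduced in the same way. The coefficients of the resulting system are polynomials in
the $x_j$, in $F$ and in its derivatives. Let $r$ be the dimension of its null space.

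We work on the dense open set where the three successive ranks are locally constant.
These ranks increase strictly until they stabilize, so further differentiation adds
nothing. Hence $r$ is the dimension of the space of symmetrizers.

\begin{theorem}
\label{thm:low}
Let $n\geq2$.
\begin{enumerate}
\item If $r=0$, then \eqref{eq:ode} has no Lagrangian.
\item If $r=1$ and $(k_0,k_1,k_2)$ spans the null space, then \eqref{eq:ode} has a
Lagrangian if, and only if, $k_0\neq0$ and $s=k_1/k_0$ satisfies $(A)$--$(C)$.
The Lagrangian is unique up to equivalence.
\item If $r\geq2$, then near a generic point of each solution, a change of time and
a rescaling of $\eta$ bring $P\eta=0$ to the form $(w\eta^{(n)})^{(n+1)}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:Jacobi} and
Theorem~\ref{thm:criterion}. For the third, take symmetrizers $\kappa$ and
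$\tau\kappa$ with $\kappa\tau'\neq0$, and take $\psi\neq0$ with $J_\kappa\psi=0$. Then
$$
J_\kappa\circ\psi=\kappa\psi\tau'\,\partial_\tau,\qquad
J_{\tau\kappa}\circ\psi=\kappa\psi\tau'\,(\tau\partial_\tau-n).
$$
Put $\hat P=(\psi/\tau')P\circ(\kappa\psi\tau')$. Both $T=\hat P\partial_\tau$ and
$\hat P(\tau\partial_\tau-n)=T\circ\tau-(n+1)\hat P$ are self-adjoint with respect to
$d\tau$. As $T$ annihilates constants, it has the form
$T=\sum_{k=1}^{n+1}\partial_\tau^kw_k\partial_\tau^k$. The second self-adjointness
condition is $[T,\tau]=(n+1)(\hat P-\hat P^*)$, or
$$
\sum_{k=1}^{n+1}(n+1-k)\left(\partial_\tau^kw_k\partial_\tau^{k-1}
+\partial_\tau^{k-1}w_k\partial_\tau^k\right)=0 .
$$
Comparing leading terms gives $w_n=\cdots=w_1=0$. Hence
$\hat P=\partial_\tau^{n+1}w_{n+1}\partial_\tau^n$.
\end{proof}

\begin{remark}
\label{rem:generic}
The last formula shows that, in the third case,
\begin{equation}
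\label{eq:tau}
P^*(\psi\tau)=P^*(\psi\tau^2)=0 .
\end{equation}
Let $F$ be analytic and $U$ connected. If $r\geq2$ on an open set, then analytic
continuation and passage to the limit give two independent symmetrizers along every
solution. One solution can therefore rule out the third case.

For instance, take $L=\frac12(x_n^2+x_0^2)+x_0z$ and the extremal $x=z=0$. Here
$P=\partial^{2n+1}+(-1)^n\partial$ and $\kappa=\psi=1$. The nonzero characteristic
roots of $P^*$ have modulus one, so \eqref{eq:tau} forces $\tau$ to be constant.
Since $r\geq2$ is an algebraic condition on a finite jet of $L$, a generic
Lagrangian of any order $n\geq2$ falls under the second case.
\end{remark}


\subsection{Linear equations}

The next result needs no assumption on $r$.

\begin{theorem}
\label{thm:linear}
If $n\geq2$, then no linear equation \eqref{eq:ode}, homogeneous or not, has a
Lagrangian on any open set.
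\end{theorem}

\begin{proof}
Suppose that a Lagrangian exists. The $F_j$ and the $c_i$ depend on $t$ only.
By \eqref{eq:third}, $s''$ is a function of $t,s,s'$, and hence so is each $a_j$.
On a slice, which we take to be $t=0$, the form $d\alpha_s$ therefore lies in the
ideal generated by $ds$ and $ds'$. Condition $(C)$ forces $n=2$ and
$ds\wedge ds'\neq0$ on the slice.

Let $\kappa_i=t^i+O(t^3)$, $i=0,1,2$, be solutions of \eqref{eq:third}. Restrict to
the part of the slice where $s\neq0$. After multiplying $\kappa$ by a constant along
each solution, and dividing $Q$ by it, we have
$$
\kappa=\kappa_1+b_0\kappa_0+b_2\kappa_2,
$$
where $b_0,b_2$ are independent functions on the slice. Write $J=J_\kappa$, and let
$\mu'=-F_v\mu$ with $\mu(0)=1$. Since $J(\mu\kappa^2)=0$ and $P^*=-QJ$, we have
$P^*(\mu\kappa^2)=0$ for an open set of values $(b_0,b_2)$. Differentiating in $b_i$
shows that $\phi_i=\mu\kappa\kappa_i$, $i=0,2$, lies in $\ker P^*$.
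Thus $J\phi_i\in\ker Q$.

The Lagrange bracket of $P$, defined by $[\phi,\eta]'=\phi P\eta-\eta P^*\phi$, is
$$
[\phi,\eta]=\kappa\phi\,Q\eta-\Omega(J\phi,\eta).
$$
So the form $\hat\alpha=[\mu\kappa^2,\cdot\,]$ on the slice is a nonzero multiple of
$\alpha_s$. Since $P$ is the same along all solutions,
$$
d\hat\alpha=2\,db_0\wedge[\phi_0,\cdot\,]+2\,db_2\wedge[\phi_2,\cdot\,].
$$
On the four-dimensional space $\ker Q$, this form is nondegenerate by $(C)$ and
proportional to $\Omega$ by Lemma~\ref{lem:Jacobi}. There also
$[\phi_i,\cdot\,]=-\Omega(J\phi_i,\cdot\,)$. The common kernel of these two linear
forms is thus a Lagrangian plane. It equals its own $\Omega$-orthogonal complement,
which is spanned by $J\phi_0$ and $J\phi_2$. Consequently
$$
[\phi_2,J\phi_0]=0 .
$$
The left side is a polynomial in $(b_0,b_2)$, so it also vanishes at $b_0=b_2=0$.
For these values,
$$
\phi_2=t^3+O(t^4),\qquad
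J\phi_0=\mu\kappa(\kappa\kappa_0'-\kappa'\kappa_0)=-t+O(t^2).
$$
But $[\phi,\eta]$ is $\sum_{i+j=4}(-1)^i\phi^{(i)}\eta^{(j)}$ plus terms with
$i+j\leq3$. Evaluation at $t=0$ gives $[\phi_2,J\phi_0]=6$, a contradiction.
\end{proof}


\section{Illustrative examples}
\label{sec:ex}

We first return to the problem from \cite{SMT} that suggested the question.

\begin{example}
For $L=\ddot x^2+z^2$, hypothesis $(H2)$ holds where $x_3\neq zx_2$. The resulting
equation is
$$
x_5=(10x_2^2+18z^2)x_3+4zx_2^3-12z^3x_2,
$$
with $z$ a root of \eqref{eq:first}. Along the extremals with $x_2=1/(2t)$ and
$z=-1/(2t)$, $t>0$, we find
$$
P=\partial^5+5t^{-1}\partial^4+3t^{-2}\partial^3,
$$
and, up to constant factors, $\kappa=1/t$ and $\psi=t^3$. The kernel of $P^*$ is
spanned by $t^2$, $t^2\log t$, $t^3$, $t^4$ and $t^4\log t$. So \eqref{eq:tau}
forces $\tau$ to be constant. By Remark~\ref{rem:generic}, $r=1$ on a dense open
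subset of the component $x_3<zx_2$. The symmetry $x\mapsto-x$ covers the other
component. Since slopes are continuous, every Lagrangian representing this equation
is equivalent to $\ddot x^2+z^2$.
\end{example}

The second example applies Corollary~\ref{cor:test}.

\begin{example}
Let $n\geq4$ and $c\in\mathbb R$, and consider
$$
\left(\frac d{dt}-x\right)^{n+1}x^{(n)}=c\,\big(x^{(n)}\big)^2 .
$$
Here $F$ is affine in $(u,v)$ and $F_v=(n+1)x$. Thus $W=n+1$, and the only candidate
is $s=x$. By \eqref{eq:a}, $P^*\psi=a_{-1}\psi$ whenever $\psi'=-x\psi$. Integrating
$\psi P\eta$ by parts, we obtain
$$
a_{-1}=-\big(1+2(-1)^nc\big)\left(\frac d{dt}-x\right)^nx^{(n)} .
$$
A Lagrangian can therefore exist only for $c=(-1)^{n+1}/2$. For this value,
$L=\frac12(x^{(n)})^2+xz$ represents the equation, and it is unique up to equivalence.
\end{example}

Finally, we give a variational principle for a family of M\"obius invariant equations.

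\begin{example}
Put $\xi=\ddot x/\dot x$, and let $S=\dot\xi-\xi^2/2$ be the Schwarzian derivative
of $x$. For a constant $k\neq0,1$, take
$$
L=-z^2+kz\xi+\frac{k(1-k)}4\,\xi^2 .
$$
With $y=z-k\xi/2$, the equation $\dot z=L$ becomes $\dot y+y^2+kS/2=0$, and
$$
\mathcal E=\frac1\lambda\frac d{dt}\left(\frac1{\dot x}\frac d{dt}(\lambda L_\xi)\right)
=\frac{k(1-k)}{2\dot x}\big(\dot S+4yS\big).
$$
Where $S\neq0$, eliminating $y$ shows that $L$ represents
$$
4S\ddot S-5\dot S^2=8kS^3 .
$$
This equation is invariant under M\"obius transformations of $t$ and of $x$, and
$x=t^\nu$ solves it when $k=1/(1-\nu^2)$. For $k=-1/3$ it is thus the equation of
the rational functions of degree two. That five-parameter family is the family of
extremals of a second-order Herglotz problem. By Theorem~\ref{thm:linear}, the
five-parameter family of polynomials of degree at most four is not.
\end{example}


\end{document}
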